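# THE EXACT ORDER OF ERROR OF GENERALIZED BERNSTEIN ESTIMATORS OF DISTRIBUTION AND DENSITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We bound the bias of the generalized Bernstein estimators, with degree $m$ and window length $2\le s\le m$, above and below by the same explicit quantity, with constants free of $m$ and $s$. This is done in the uniform norm for every continuous distribution function or density, and in $L^p$, $1<p<\infty$, for every density in $L^p$. It follows that at no square integrable density with $\int_0^1 f(x)\{x(1-x)\}^{-1/2}dx<\infty$ can a nonrandom choice of $(m,s)$ improve on the order of the mean integrated squared error of the best classical Bernstein estimator. An example shows that the integral condition cannot be dropped.

**Key Words:** Generalized Bernstein Polynomial; Strong Converse Inequality; Lower Bound; Density Estimation; Estimation of Distribution Function

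## 1. INTRODUCTION

Prakasa Rao (2005) built estimators from the generalized Bernstein polynomials of Cao (1997), whose coefficients are averages over a window of $s$ grid points. The aim was to converge faster than the estimators of Vitale (1975) and Babu et al. (2002), which correspond to $s=1$. We determine how far his bias bounds can be improved by finding the order of the bias at each individual distribution (Theorems 4.1 and 5.1). There are three main consequences.

* The bound of Ding (2004), on which his rate for the distribution function rests, can be too large by a factor of order $\min(s,m/s)^{1/2}$, and by no more (Theorem 4.2).
* At every density in $L^q$, $q>2$, however rough, the best classical estimator has a mean integrated squared error (MISE) at most a constant times that of the best generalized one. Here the parameters are nonrandom and the constant depends on the density (Theorem 5.3).
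* This fails at some densities in $L^2$, but the gain is always $O(\sqrt{\log n})$ for sample size $n$ (Theorems 5.3 and 5.4).

The main tool is a strong converse inequality of type A, in the sense of Ditzian and Ivanov (1993), that is uniform in $s$. For $s=1$ such inequalities are due to Totik (1994) and Knoop and Zhou (1994) and, for the Kantorovich operator, to Gonska and Zhou (1995). The converse results known to us for Cao's polynomials involve the errors at many degrees, or characterize power rates (Ding 2004; Zhao 2012; Yang et al. 2014). Kakizawa (2011) derived asymptotic expansions of the bias, variance and MISE for a rescaled form of the density estimator.

The use of iterates, and of a probabilistic form of their derivatives, follows Knoop and Zhou (1994), Sangüesa (2002) and Adell and Cárdenas-Morales (2024). The new difficulty is that the window produces a drift towards $1/2$, of size up to $s/m$, which might cancel the smoothing error. We exclude this by means of two Lyapunov functions.

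## 2. PRELIMINARIES

Let $1\le s\le m$ be integers and put

$$N=m+s-1,\quad a=\frac sm,\quad h_r=\frac{s-1+r}{N},\quad h=h_0,\quad \eta=s^{-1/2}+a^{1/2}.$$

For $x\in[0,1]$ let

$$\phi(x)=\sqrt{x(1-x)},\quad z(x)=x-\tfrac12,\quad \delta(x)=\frac{\phi(x)}{\sqrt m}+a,\quad \tau_tx=x-tz(x).$$

Then $h<1/2$, $\eta\le2$ and $\delta\le\sqrt a\,\eta$. If $s\ge2$, then $a/4\le h\le h_1\le\min(a,2h,2/3)$.

With $b_k(m,x)=\binom mkx^k(1-x)^{m-k}$, Cao's polynomial is

$$C_{m,s}g(x)=\frac1s\sum_{k=0}^m\sum_{j=0}^{s-1}g\Big(\frac{k+j}N\Big)b_k(m,x).$$

Write $B_m=C_{m,1}$, and define the Kantorovich operator by $\mathcal K_mg'=(B_mg)'$.

For $p=\infty$ we read $L^p$ as $C[0,1]$ and omit the index on norms and moduli. Positive constants $c,C$, and those implied by $\asymp$, are absolute unless a dependence is indicated. Define

$$\omega^{(2)}_\phi(g,t)_p=\sup_{0<v\le t}\|\Delta^2_{v\phi}g\|_p,\qquad \omega^{(2)}(g,t)_p=\sup_{0<v\le t}\|\Delta^2_vg\|_p,$$

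$$\omega_*(g,t)_p=\sup_{0<v\le t}\|g\circ\tau_v-g\|_p,$$

where $\Delta^2_vg(x)=g(x+v)-2g(x)+g(x-v)$ if $x\pm v\in[0,1]$, and is zero otherwise. The quantity that governs the bias is

$$\Omega_p(g)=\omega^{(2)}_\phi(g,m^{-1/2})_p+\omega^{(2)}(g,h)_p+\omega_*(g,h)_p .$$

The following facts are standard (Ditzian and Totik 1987, Chapters 2, 4 and 9).

**Theorem 2.1** — Let $1\le p\le\infty$, $g\in L^p$ and $v\in C^2[0,1]$. Then $\omega_\phi^{(2)}(g,2t)_p\le C_p\,\omega_\phi^{(2)}(g,t)_p$ and

$$\omega_\phi^{(2)}(g,t)_p\le C_p(\|g-v\|_p+t^2\|\phi^2v''\|_p). \tag{2.1}$$

The same holds with $\phi$ replaced by $1$. Furthermore

$$\|B_mg-g\|\le C\omega_\phi^{(2)}(g,m^{-1/2})\qquad(p=\infty), \tag{2.2}$$

$$\|\mathcal K_mg-g\|_p\le C_p\{\omega_\phi^{(2)}(g,m^{-1/2})_p+m^{-1}\|g\|_p\}\qquad(p<\infty). \tag{2.3}$$

Since $\frac{d}{dt}v(\tau_tx)=-(1-t)^{-1}(zv')(\tau_tx)$, we also have

$$\omega_*(g,t)_p\le C(\|g-v\|_p+t\|zv'\|_p),\qquad t\le 2/3. \tag{2.4}$$

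We identify a kernel $L(x,y)$ with its integral operator. By Schur's test, if $L\ge0$, $\int L\,dy\le\alpha$ and $\int L\,dx\le\beta$, then $\|L\|_p\le\alpha^{1-1/p}\beta^{1/p}$. Inequalities between kernels are meant for almost every $y$.

Let $K_M$ be binomial $(M,x)$, let $J$ be uniform on $\{0,\dots,s-1\}$, and let $\Sigma_r$ be a sum of $r$ uniform variables on $[0,1]$, all independent. For $0\le r\le\min(3,m)$ put

$$Y_r=\frac{K_{m-r}+J+\Sigma_r}{N},\qquad T_rg(x)=Eg(Y_r).$$

Thus $T_0=C_{m,s}$, and everything is symmetric under $x\mapsto1-x$. The binomial moments give

$$EY_r=\tau_{h_r}x,\qquad E|Y_r-x|^4\le C\delta(x)^4 .$$

They also give $\operatorname{Var}Y_r\ge c\,\delta(x)^2$ when $s\ge2$ and $r\le1$.

For $r\ge1$ let $t_r(x,\cdot)$ be the density of $Y_r$, and let $\beta_r$ be the density of $J+\Sigma_r$. The operator $S_r=(1-h_{r-1})T_r$ has the kernel

$$S_r(x,y)=\sum_{k=0}^{m-r}(m-r+1)\,b_k(m-r,x)\,\beta_r(Ny-k).$$

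Put $S_r=0$ if $r>m$. For absolutely continuous $g$, differentiation gives

$$(T_rg)'=S_{r+1}g'. \tag{2.5}$$

**Lemma 2.2** — For $1\le r\le3$,

$$\int S_r(x,y)\,dx\le1,\qquad \int|x-y|S_r(x,y)\,dx\le C\delta(y),\qquad \|S_r\|_p\le(1-h)^{1-1/p}.$$

**Proof:** We have $\sum_{k\in\mathbb Z}\beta_r(Ny-k)=1$, and only those $k$ with $0\le Ny-k\le s+2$ contribute. For these $k$, $(m-r+1)b_k(m-r,\cdot)$ is a beta density. Its mean is within $Ca$ of $y$, and its variance is at most $C(\phi^2(y)+a)/m\le C\delta^2(y)$. This gives the first two bounds, and Schur's test gives the third. ∎

**Lemma 2.3** — Let $m\ge2$, and let either $r=0$, $p=\infty$, or $r=1$, $1\le p\le\infty$. Then $\|\delta^j(T_r^2g)^{(j)}\|_p\le C_p\|g\|_p$ for $j=0,1,2$.

**Proof:** Put $M=m-r$ and $v_k=Eg((k+\Sigma_r)/N)$. Then $(N^{-1}\sum|v_k|^p)^{1/p}\le\|g\|_p$, and $T_rg$ has the Bernstein coefficients $(v_k+\dots+v_{k+s-1})/s$. Hence

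$$\|\phi^j(T_rg)^{(j)}\|_p\le C_p\,m^{j/2}\|g\|_p,\qquad j=0,1,2. \tag{2.6}$$

For $j=2$ this is the Bernstein inequality of Ditzian and Totik (1987, Section 9.4). For $j=1$ it follows from the Cauchy–Schwarz bounds $\sum_k\phi|b_k'(M,\cdot)|\le\sqrt M$ and $\int\phi|b_k'(M,\cdot)|\le(M+1)^{-1/2}$.

Next, $(T_rg)'=(M/s)\sum_k(v_{k+s}-v_k)b_k(M-1,\cdot)$. So $\|(T_rg)'\|_p\le C\|g\|_p/a$, and likewise for $T_{r+1}$. By (2.5), $(T_r^2g)''=(S_{r+1}(T_rg)')'$, which therefore has norm at most $C\|g\|_p/a^2$. Combine these bounds with (2.6). ∎

**Lemma 2.4** — Let $m\ge4$, $0<\epsilon\le1/8$ and $0\le r\le2$. If $x\le1-\epsilon/m$ and $Ny\ge\max(mx,\epsilon)$, then

$$P(Y_r>y)\le C_\epsilon\,\delta(x)\,t_{r+1}(x,y).$$

**Proof:** Put $K=K_{m-r-1}$, $Z=K+J$, $\sigma=1+\sqrt m\,\phi(x)$ and $k_0=\max(0,\lceil mx-3\rceil)$.

If $\sigma$ exceeds a large absolute constant, the local limit theorem gives $P(K=k)\ge c/\sigma$ for $|k-k_0|\le\sigma$. Otherwise either $mx$ is bounded, or $m(1-x)$ is bounded and at least $\epsilon$. The binomial formula then gives $P(K=k_0)\ge c_\epsilon$. We claim that

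$$P(Z\ge j)\le C_\epsilon(\sigma+s)P(Z=j),\qquad j\ge k_0. \tag{2.7}$$

By log-concavity, $P(K\ge k)\le P(K=k)/P(K=k_0)$ for $k\ge k_0$. Averaging proves (2.7) when $j-s+1\ge k_0$. In the remaining case the block $\{j-s+1,\dots,j\}$ contains $k_0$. Then $P(Z=j)\ge c_\epsilon\min(s,\sigma)/(s\sigma)$, and (2.7) holds again.

Let $I=\lfloor Ny-\Sigma_r\rfloor$, which is independent of $Z$. Then

$$t_{r+1}(x,y)=NP(Z=I),\qquad P(Y_r>y)\le P(Z+1+\Sigma_r>Ny)=P(Z\ge I).$$

Since $I>mx-3$ and $\sigma+s\le2N\delta(x)$, the result follows from (2.7) if $I\ge0$ almost surely. If not, then $\epsilon\le Ny<r\le2$, so $k_0=0$ and $P(I=0)\ge\epsilon^2/2$. Now (2.7) with $j=0$ gives $1\le C_\epsilon(\sigma+s)P(Z=I)$, which suffices. ∎

## 3. A CONVERSE INEQUALITY

**Theorem 3.1** — Let $2\le s\le m$, and let either $r=0$, $p=\infty$, or $r=1$, $1<p\le\infty$. For $g\in L^p$ put $u=T_r^2g$ and $D=\|T_rg-g\|_p$. Then

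$$\|u-g\|_p+a\|zu'\|_p+\|\delta^2u''\|_p\le C_pD. \tag{3.1}$$

In particular $\Omega_p(g)\le C_pD$. If $p=\infty$, then also $a\eta\|u'\|\le CD$.

**Proof:** The bound on $\Omega_p$ follows from (3.1), (2.1) and (2.4). Since $\|T_r\|_p\le2$, we have $\|u-g\|_p\le3D$.

Put $e=T_ru-u=T_r^2(T_rg-g)$. By Lemma 2.3, $\|\delta^je^{(j)}\|_p\le C_pD$ for $j\le2$. By (2.5),

$$u'=S_{r+1}u'-e',\qquad u''=(1-h_r)S_{r+2}u''-e''. \tag{3.2}$$

Let $a_0\le1/4$ be a small absolute constant, fixed in Step 1. If $a\ge a_0$, the operators in (3.2) have norm at most $(1-a_0/4)^{1-1/p}<1$, and the theorem follows. Assume therefore that $a<a_0$.

*Step 1: the first derivative in the uniform norm.* The kernel $\kappa(x,y)=P(Y_r>y)-1\{x>y\}$ satisfies $\kappa v'=T_rv-v$. In particular $\kappa u'=e$.

Let $\chi(x,y)$ be $1$ if $x$ and $y$ both lie in $[0,\epsilon/m)$ or both lie in $(1-\epsilon/m,1]$, and $0$ otherwise. By Lemma 2.4 and symmetry, there is $\gamma=\gamma(\epsilon)\in(0,1]$ such that $\gamma|\kappa|\le\delta(x)S_{r+1}$ wherever $\chi=0$. With $\operatorname{sgn}0=1$, put

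$$\theta(x)=\frac{\gamma\operatorname{sgn}z(x)}{\delta(x)},\qquad H=S_{r+1}+\theta(x)\kappa+2|\theta(x)|\chi .$$

Then $H\ge|S_{r+1}+\theta\kappa|$. Since $u'=(S_{r+1}+\theta\kappa)u'-e'-\theta e$, we get

$$|u'|\le H|u'|+\rho/\delta,\qquad \rho=\delta|e'|+|e|,\qquad \|\rho\|_p\le C_pD. \tag{3.3}$$

We show that $W=\{a(\eta+|z|)\}^{-1}$ satisfies

$$HW\le W-c/\delta. \tag{3.4}$$

By symmetry, fix $x\ge1/2$ and write $z=z(x)$, $\delta=\delta(x)$. As $W''\le2/(a\eta^3)$ in the sense of distributions,

$$W(y)\le Q(y):=W(x)-\frac{y-x}{a(\eta+z)^2}+\frac{(y-x)^2}{a\eta^3}.$$

We apply the three parts of $H$ to $Q$, using $\delta\le\sqrt a\,\eta$. First,

$$S_{r+1}Q(x)\le T_{r+1}Q(x)\le W(x)+C/\eta\le W(x)+C\sqrt a/\delta .$$

Secondly,

$$\kappa Q(x)=E\int_x^{Y_r}Q\le-\frac{z}{4(\eta+z)}-\frac{c\,\delta^2}{a(\eta+z)^2}+C\sqrt a\le-c_0+C\sqrt a$$

with $c_0>0$ absolute. Indeed, the first fraction is bounded below if $z\ge\min(\eta,1/4)$. Otherwise $\delta\ge c\sqrt a\,\eta$, and the second fraction is bounded below.

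Thirdly, where $\chi=1$ we have $z\ge1/4$ and $|y-x|\le1/m$. Hence $Q\le C/a$ there, and $\chi Q(x)\le C\epsilon$. Altogether,

$$HW(x)\le W(x)+\delta^{-1}\{C\sqrt a-\gamma(c_0-C\sqrt a-C\epsilon)\},$$

where $C$ does not depend on $\epsilon$. Choose $\epsilon$ small, which fixes $\gamma$, and then choose $a_0$ small. This proves (3.4).

Let $G=\sum_{k\ge0}H^k$. Iterating (3.4) gives $G(1/\delta)\le CW$. In particular $H^k|u'|\to0$, since $u'$ is bounded. So (3.3) yields

$$|u'|\le G(\rho/\delta). \tag{3.5}$$

For $p=\infty$ this says that $a(\eta+|z|)|u'|\le CD$.

*Step 2: the first derivative in $L^p$.* Here $r=1$. We prove the dual inequality

$$\int\delta(x)H(x,y)\,dx\le\delta(y)-ca|z(y)|. \tag{3.6}$$

We first check that $\int\phi^2(x)S_2(x,y)\,dx\le\phi^2(y)$. The left side is symmetric in $y$ about $1/2$ and linear between the points $j/N$, while the right side is concave. So it suffices to take $y=j/N\le1/2$. There the left side equals

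$$\frac{E\{(j-J)_+(m-j+J)\}}{m(m+1)}.$$

If $j\ge s-1$, Jensen's inequality bounds this by $\phi^2((j-EJ)/m)\le\phi^2(j/N)$. If $j<s-1$, it is at most $j(j+1)/(2sm)\le j/(2m)\le\phi^2(j/N)$.

By symmetry, let $y\le1/2$ from now on. We have $\int S_2(x,y)\,dx\le P(J+\Sigma_1\le Ny)=\min(1,Ny/s)$. Together with the Cauchy–Schwarz inequality, these two bounds give

$$\int\delta(x)S_2(x,y)\,dx\le\delta(y)-a(1-Ny/s)_+ . \tag{3.7}$$

Next, $\kappa(x,y)\le0$ for $x>1/2$. Also, $K_{m-1}+\Sigma_1$ is uniform on $[0,m]$ when $x$ is uniform on $[0,1]$. Hence

$$\int\operatorname{sgn}z(x)\,\kappa(x,y)\,dx\le-\int\kappa(x,y)\,dx=\frac{E(Ny-J)_+}m-y\le-\tfrac12\min(y,h)|z(y)|. \tag{3.8}$$

The last inequality holds because $E(Ny-J)_+/m-y$ is convex, vanishes at $0$, and equals $-(s-1)|z(y)|/m$ for $h\le y\le1/2$.

Finally, $2\gamma\int\chi\,dx\le(a/4)1\{y\le h/2\}$. For $y\le h/2$ the term subtracted in (3.7) is at least $a/2$. For $y>h/2$ we use (3.8). This proves (3.6).

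Iterating (3.6) gives $G^*(a|z|)\le C\delta$, where $G^*$ is the adjoint. Thus the positive operator $v\mapsto a|z|\,G(v/\delta)$ is bounded on $L^1$. By Step 1 it is bounded in the supremum norm, and hence on every $L^p$. Now (3.5) gives $a\|zu'\|_p\le C_pD$.

*Step 3: the second derivative.* Put $\mu=\tau_{h_r}x$ and $\kappa_2(x,y)=E(Y_r-y)_+-(\mu-y)_+\ge0$. By Taylor's formula,

$$\kappa_2u''=e+u-u\circ\tau_{h_r}=:e_1,\qquad \kappa_21=\tfrac12\operatorname{Var}Y_r\ge c\,\delta^2 .$$

Steps 1 and 2, with (2.4), show that $\|e_1\|_p\le C_pD$.

Let $\Gamma=\{x:\min(x,1-x)<1/(8m)\}$. If $x\notin\Gamma$ and $y\ge\mu$, then $Ny\ge mx\ge1/8$. Two applications of Lemma 2.4 give

$$\kappa_2(x,y)=\int_y^1P(Y_r>v)\,dv\le C\delta(x)P(Y_{r+1}>y)\le C\delta(x)^2t_{r+2}(x,y).$$

By symmetry the final bound also holds for $y\le\mu$. So, for a small absolute $\gamma_1>0$, the kernel

$$L=(1-h_r)S_{r+2}-\gamma_1\delta(x)^{-2}1_{\Gamma^c}(x)\,\kappa_2$$

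satisfies $0\le L\le S_{r+2}$. By (3.2),

$$u''=Lu''+e_2,\qquad e_2=\gamma_1\delta^{-2}1_{\Gamma^c}e_1-e'',\qquad\|\delta^2e_2\|_p\le C_pD. \tag{3.9}$$

We have $L1\le1-c+c1_\Gamma$ and $L1_\Gamma\le N|\Gamma|\le1/2$. Therefore $L^21\le1-c/2$. Also $\int L\,dx\le1$. Schur's test gives $\|L\|_p\le1$ and $\|L^2\|_p\le(1-c/2)^{1-1/p}$, whence $\|(1-L)^{-1}\|_p\le C_p$.

It remains to insert a weight. For $\Lambda\ge1$ let $V=\phi^2/m+\Lambda a^2$. Then $\delta^2/2\le V\le\Lambda\delta^2$ and $V\ge(\Lambda/2)^{1/2}a\delta$. Since $|V(x)-V(y)|\le a|x-y|$,

$$\frac{|V(x)-V(y)|}{V(y)}\le\Big(\frac2\Lambda\Big)^{1/2}\frac{|x-y|}{\delta(y)}.$$

The kernel $S_{r+2}(x,y)|x-y|/\delta(y)$ has bounded integrals in $x$ by Lemma 2.2. To bound its integrals in $y$, put $\xi=|x-y|/\delta(x)$. From

$$\delta(x)\le\delta(y)+(|x-y|/m)^{1/2}\le\delta(y)+(|x-y|\delta(y))^{1/2}$$

we get $\delta(x)/\delta(y)\le2+\xi$. Thus $|x-y|/\delta(y)\le\xi(2+\xi)$, which has bounded expectation when $y=Y_{r+2}$.

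Multiplying (3.9) by $V$ and using Schur's test, we obtain

$$\|Vu''\|_p\le C_p\|(1-L)(Vu'')\|_p\le C_p\Lambda^{-1/2}\|Vu''\|_p+C_p\Lambda D .$$

The left side is finite because $u$ is a polynomial. Taking $\Lambda$ large, depending only on $p$, completes the proof. ∎

## 4. ESTIMATION OF A DISTRIBUTION FUNCTION

Let $X_1,\dots,X_n$ be i.i.d. on $[0,1]$ with a continuous distribution function $F$, and let $F_n$ be their empirical distribution function. Prakasa Rao's estimator is $\hat F=C_{m,s}F_n$, and its bias is $C_{m,s}F-F$. Throughout this section $2\le s\le m$.

**Theorem 4.1** — For every $g\in C[0,1]$, with absolute constants,

$$\|C_{m,s}g-g\|\asymp\Omega_\infty(g).$$

In particular $\|B_mg-g\|\le C\|C_{m,s}g-g\|$.

**Proof:** The lower bound is Theorem 3.1. For later use we prove the upper bound for both $T_0$ and $T_1$. We have $T_r=B_{m-r}A_r$, where

$$A_rg(x)=Eg(\tau_{h_r}x+\zeta),\qquad \zeta=(J+\Sigma_r)/N-h_r/2 .$$

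The variable $\zeta$ is symmetric and $|\zeta|\le h$. Hence

$$\|T_rg-g\|\le\|B_{m-r}g-g\|+\tfrac12\omega^{(2)}(g,h)+\omega_*(g,h_r)\le C\,\Omega_\infty(g). \tag{4.1}$$

Here we used Theorem 2.1, and the fact that each $\tau_t$ with $t\le h_1$ is a composition of six maps $\tau_v$ with $v\le h$. The last assertion follows from (2.2). ∎

Ding's inequality, quoted as Theorem 2.2 in Prakasa Rao (2005), bounds the bias by a multiple of

$$U(F)=\omega_\phi^{(2)}(F,m^{-1/2})+\omega(F,(s-1)/m),$$

where $\omega$ is the ordinary modulus of continuity. The next result says exactly how much this bound can lose.

**Theorem 4.2** — With the supremum taken over continuous distribution functions on $[0,1]$,

$$\sup_F\frac{U(F)}{\|C_{m,s}F-F\|}\asymp\min(s,m/s)^{1/2}.$$

**Proof:** The right side is of order $1/\eta$. With $u=T_0^2F$, Theorem 3.1 gives

$$\omega(F,a)\le2\|F-u\|+a\|u'\|\le C\eta^{-1}\|C_{m,s}F-F\|.$$

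Together with Theorem 4.1 this proves the upper bound.

For the lower bound, fix a $C^2$ distribution function $\Psi$ with support $[-1,1]$, and let $F=\Psi(4z/\eta)$. By Taylor's formula,

$$\|C_{m,s}F-F\|\le h\|zF'\|+Ca\eta^2\|F''\|\le Ca .$$

On the other hand, $1=\omega(F,\eta/2)\le(1+\eta/a)\,\omega(F,a/2)$. Since $a\le\eta$ and $a/2\le(s-1)/m$, we get $U(F)\ge a/(2\eta)$. ∎

**Theorem 4.3** — Let $F$ be continuous.

(i) There is $a_F>0$ such that, for all $n$ and all $s/m\le a_F$, with absolute constants,

$$E\|\hat F-F\|\asymp n^{-1/2}+\Omega_\infty(F),\qquad E\|B_mF_n-F\|\le C\,E\|\hat F-F\|.$$

(ii) Let $\ell_n=(n^{-1}\log\log n)^{1/2}$. Along nonrandom sequences $(m_n,s_n)$, $\|\hat F-F\|=O(\ell_n)$ almost surely if and only if $\Omega_\infty(F)=O(\ell_n)$.

**Proof:** The norms $\|\hat F-F\|$ and $\|C_{m,s}F-F\|$ differ by at most $\|F_n-F\|$. So (ii) follows from Theorem 4.1 and the Chung–Smirnov law. Since $E\|F_n-F\|\le Cn^{-1/2}$, both risks in (i) are at most $C(n^{-1/2}+\Omega_\infty(F))$.

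Jensen's inequality and Theorem 4.1 give $E\|\hat F-F\|\ge c\,\Omega_\infty(F)$. Now let $F(x_0)=1/2$. Then $\hat F(x_0)$ is a mean of $n$ i.i.d. variables in $[0,1]$, which tend almost surely to $1\{X_i<x_0\}$ as $a\to0$. For small $a$ their variance is at least $1/8$. Comparing second and fourth moments gives

$$2E|\hat F(x_0)-F(x_0)|\ge E|\hat F(x_0)-E\hat F(x_0)|\ge cn^{-1/2}.\qquad ∎$$

## 5. ESTIMATION OF A DENSITY FUNCTION

Suppose that $F$ has a density $f$. Prakasa Rao's estimator of $f$ is

$$\hat f(x)=\hat F'(x)=\frac1n\sum_{i=1}^nS_1(x,X_i),\qquad E\hat f=S_1f .$$

For $s=1$ it is Vitale's estimator, and $S_1=\mathcal K_m$.

**Theorem 5.1** — Let $2\le s\le m$, $1<p\le\infty$ and $f\in L^p$, with $f$ continuous if $p=\infty$. Then, with constants depending only on $p$,

$$\|E\hat f-f\|_p\asymp\Omega_p(f)+\frac sm\|f\|_p .$$

**Proof:** Lemma 2.2 gives

$$\|S_1f-f\|_p\ge\{1-(1-h)^{1-1/p}\}\|f\|_p\ge(1-1/p)h\|f\|_p .$$

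Also $\|T_1f-S_1f\|_p\le2h\|f\|_p$. Hence $\|T_1f-f\|_p\le C_p\|S_1f-f\|_p$, and Theorem 3.1 completes the lower bound.

For $p=\infty$ the upper bound follows from (4.1). For $p<\infty$, differentiate $C_{m,s}F=B_mA_0F$ to get $S_1f=(1-h)\mathcal K_mA_0f$. Since $\mathcal K_m$ is a contraction,

$$\|S_1f-f\|_p\le h\|f\|_p+\|\mathcal K_mf-f\|_p+\|A_0f-f\|_p .$$

The last term is at most $\omega^{(2)}(f,h)_p+\omega_*(f,h)_p$. Now apply (2.3). ∎

We turn to the MISE, $R_n(m,s)=E\|\hat f-f\|_2^2$. Its variance part is given by

$$n\int\operatorname{Var}\hat f(x)\,dx=\iint S_1(x,y)^2f(y)\,dx\,dy-\|S_1f\|_2^2. \tag{5.1}$$

**Lemma 5.2** — Let $1\le s\le m$. Then $\int S_1(x,y)^2dx\le C/\delta(y)$. If $h<y<1-h$, this integral is also at least $c/\delta(y)$.

**Proof:** For the upper bound it suffices, by Lemma 2.2, to show that $S_1(x,y)\le C/\delta(y)$. Always $S_1\le1/a$. This is enough if $\min(y,1-y)\le4a$, since then $\delta(y)\le3a$. Otherwise the contributing $k$ satisfy $k\ge3my/4$ and $m-1-k\ge3m(1-y)/4$. Stirling's formula then gives the further bound $S_1\le C\sqrt m/\phi(y)$, as required.

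If $h<y<1-h$, then $\int S_1(x,y)\,dx=1$. By Lemma 2.2, half of this mass lies within $C\delta(y)$ of $y$. The Cauchy–Schwarz inequality gives the lower bound. ∎

Put

$$d=\min(\sqrt m,\,m/s),\qquad R_n^{\rm cl}=\inf_{m\ge1}R_n(m,1),\qquad R_n^{\rm gen}=\inf_{2\le s\le m}R_n(m,s).$$

**Theorem 5.3** — Let $f\in L^2$, $n\ge1$ and $2\le s\le m$. The constants below depend only on $f$.

(i) We have

$$R_n(m,s)\ge c_f\Big\{\Omega_2(f)^2+\frac{s^2}{m^2}+\frac dn\Big\}\ge c_f\min(s^{2/5}n^{-4/5},\,n^{-2/3}). \tag{5.2}$$

(ii) Suppose that $\int f/\phi<\infty$, as is the case when $f\in L^q$ for some $q>2$. Then $R_n(m,s)$ is of the exact order of the expression in braces, and

$$R_n(\lceil d^2\rceil,1)\le C_fR_n(m,s).$$

In particular $R_n^{\rm cl}\le C_fR_n^{\rm gen}$.

(iii) Without that condition, $R_n^{\rm cl}\le C_f(\log2n)^{1/2}R_n^{\rm gen}$.

**Proof:** Note that $\phi/d\le\delta\le2/d$ and $a^{-1/2}\le d\le1/a$.

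(i) Theorem 5.1 supplies the first two terms. By Lemma 5.2, (5.1) is at least $cd\int_h^{1-h}f-\|f\|_2^2$. This exceeds $cd/2$ when $a$ is below some $a_f>0$. If $a\ge a_f$, then $d/n\le a^2/a_f^3$, so the bias already accounts for the third term. The second inequality in (5.2) follows by minimizing $a^2+d/n$ over $a$, with $d=(s/a)^{1/2}$ or $d=1/a$.

(ii) By Lemma 5.2, (5.1) is at most $Cd\int f/\phi$. With Theorem 5.1 this gives the exact order.

Let $m'=\lceil d^2\rceil$. The same argument bounds the integrated variance of Vitale's estimator with parameter $m'$ by $C_fd/n$. For its bias, observe that $\phi^2/m'\le\delta^2$ and $1/m'\le a$. Take $u=T_1^2f$, formed with the pair $(m,s)$. Then (2.3), (2.1), (3.1) and the proof of Theorem 5.1 give

$$\|\mathcal K_{m'}f-f\|_2\le C(\|f-u\|_2+\|\delta^2u''\|_2+a\|f\|_2)\le C\|S_1f-f\|_2. \tag{5.3}$$

The comparison now follows from (i).

(iii) The bound (5.3) still holds. The integrated variance for $m'$ is at most

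$$Cn^{-1}\|f\|_2\,\big\|(\phi/\sqrt{m'}+1/m')^{-1}\big\|_2\le C_f\,n^{-1}d\,(\log 2d)^{1/2}.$$

This settles the case $d\le n$. If $d>n$, then $R_n(m,s)\ge c_f$ by (i), whereas $R_n(1,1)\le\|f\|_2^2$. ∎

Whenever the condition in (ii) fails, a continuous perturbation of the density destroys the comparison.

**Theorem 5.4** — Let $f_0\in L^2$ be a density with $\int f_0/\phi=\infty$, for example $f_0(x)\propto x^{-1/2}/\log(2/x)$. There is a continuous $g\ge0$ such that, for the density $f$ proportional to $f_0+g$,

$$\limsup_{n\to\infty}R_n^{\rm cl}/R_n^{\rm gen}=\infty .$$

**Proof:** Let $\alpha_j=1/j!$ and $g=\sum_{j\ge1}g_j$, where $g_j(x)=\alpha_j(1+\cos2\pi\lambda_jx)$ with integers $\lambda_j>j$. The normalizing constant of $f$ does not depend on the $\lambda_j$. Put

$$f_j=f_0+\sum_{i<j}g_i,\qquad\psi_j(x)=\phi^2(x)\cos2\pi\lambda_jx,$$

$$s_j=j\lambda_j,\qquad m_j=s_j^2,\qquad n_j=j^3\lambda_j/\alpha_j^2 .$$

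Choose the $\lambda_j$ successively, so large that

(a) $\|S_1f_j-f_j\|_2\le\alpha_j/j$ for the pair $(m_j,s_j)$;

(b) $\sup_m|\int(\mathcal K_mf_j-f_j)\psi_j|\le\alpha_j/j$;

(c) $\int f_0/(\phi+j/\lambda_j)\ge j^4$.

Condition (a) can be met by Theorem 5.1, and (c) by monotone convergence. For (b), the sequence $(\mathcal K_mf_j-f_j)_m$ tends to zero in $L^2$, so the Riemann–Lebesgue lemma holds uniformly over it.

Take $n=n_j$ with $j$ large, and note that $\|\sum_{i>j}g_i\|\le C\alpha_j/j$. For the pair $(m_j,s_j)$,

$$\|S_1g_j-g_j\|\le h\|g_j\|+C\|\delta\|\,\|g_j'\|\le C\alpha_j/j .$$

By Lemma 5.2 the integrated variance is at most $Cs_j/n_j$. With (a) this gives $R_n^{\rm gen}\le C\alpha_j^2/j^2$.

Now consider Vitale's estimator. If $m\ge(\lambda_j/j)^2$, then (c) and Lemma 5.2 show that (5.1) is at least $cj^3\lambda_j-\|f\|_2^2$. Hence $R_n(m,1)\ge c\alpha_j^2$.

If $m<(\lambda_j/j)^2$, integration by parts and (2.6) give

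$$\Big|\int(\mathcal K_mg_j)\psi_j\Big|\le C\sqrt m\,\alpha_j/\lambda_j\le C\alpha_j/j,$$

while $\int g_j\psi_j=\alpha_j(1/12+o(1))$. By (b), $\|\mathcal K_mf-f\|_2\ge c\alpha_j$. Thus $R_n^{\rm cl}\ge c\alpha_j^2$, and the ratio at $n_j$ is at least $cj^2$. ∎

**Remarks:** (1) For $f\in C^2[0,1]$, Vitale's estimator attains the MISE rate $n^{-4/5}$. By (5.2), a window $s\to\infty$ misses this rate at every square integrable density.

(2) Theorems 4.2–4.4 of Prakasa Rao (2005) rest on a pointwise variance of order $m^{1/2}/(ns)$ for $s=o(\sqrt m)$. That computation treats the intervals $(k/N,(k+s)/N]$ as disjoint, although they overlap for $s\ge2$. Let $f$ be continuous with $f(x)>0$, and let $s\le\sqrt m$. Then Chebyshev's inequality and the Cauchy–Schwarz inequality give $n\operatorname{Var}\hat f(x)\ge cf(x)\sqrt m$ for large $m$. So the factor $1/s$ is not present.

(3) Removing the factor $1-h$ from $\hat f$ does not improve the order of the MISE at any nonuniform $f\in L^2$. Composing the maps $\tau_v$ gives $\omega_*(f,h)_2\ge ca\,\omega_*(f,1/2)_2$. If $\omega_*(f,1/2)_2=0$, then $f$ is constant on each half of $[0,1]$, and its jump gives $\omega^{(2)}(f,h)_2\ge c_f\sqrt h$. In either case Theorem 3.1 yields $\|T_1f-f\|_2\ge c_fa$, and hence $\|S_1f-f\|_2\le C_f\|T_1f-f\|_2$. So $\hat f/(1-h)$ has MISE at least $c_fR_n(m,s)$.

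(4) Our risk comparisons concern orders of magnitude and nonrandom parameters. We have not compared the density estimators in uniform risk, and the case $p=1$ of Theorem 5.1 is not treated.

## REFERENCES

1. J. A. Adell and D. Cárdenas-Morales (2024), Strong converse inequalities for Bernstein polynomials with explicit asymptotic constants, arXiv:2409.03382.
2. G. J. Babu, A. J. Canty and Y. P. Chaubey (2002), *J. Statist. Plann. Inference*, **105**, 377–392.
3. J. D. Cao (1997), *J. Math. Anal. Appl.*, **209**, 140–146.
4. Ding (2004), as quoted in Section 2 of Prakasa Rao (2005).
5. Z. Ditzian and K. G. Ivanov (1993), *J. Anal. Math.*, **61**, 61–111.
6. Z. Ditzian and V. Totik (1987), *Moduli of Smoothness*, Springer, New York.
7. H. H. Gonska and X.-L. Zhou (1995), *Comput. Math. Appl.*, **30**, 103–128.
8. Y. Kakizawa (2011), *Statist. Methodol.*, **8**, 136–153.
9. H.-B. Knoop and X.-L. Zhou (1994), *Results Math.*, **25**, 315–330.
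10. B. L. S. Prakasa Rao (2005), Estimation of distribution and density functions by generalized Bernstein polynomials, *Indian J. Pure Appl. Math.*, **36**, 63–88.
11. C. Sangüesa (2002), *Constr. Approx.*, **18**, 145–159.
12. V. Totik (1994), *Amer. J. Math.*, **116**, 995–1018.
13. R. A. Vitale (1975), in *Statistical Inference and Related Topics*, Vol. 2, Academic Press, New York, 87–99.
14. X. Yang, C. Zhang and Y. Ma (2014), *Anal. Theory Appl.*, **30**, 205–213.
15. J. Zhao (2012), *J. Inequal. Appl.*, **2012**, Article 175.
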